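# Acceleration with a Fixed Number of Inertial Terms for $m$-Cyclically Monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable equilibrium problems in a Hilbert space whose bifunction is convex and lower semicontinuous in the second variable, satisfies Antipin's Lipschitz condition, and is $m$-cyclically monotone for some $m\ge3$. For strongly pseudomonotone problems of this kind with condition number $\kappa$, we construct a relaxed inertial extragradient method that halves the error in $O(\kappa^{m/(2m-2)+\varepsilon})$ iterations. Its number of inertial terms depends only on $m$ and $\varepsilon$. A corresponding residual bound holds without strong pseudomonotonicity. No linear-span method can lower the exponent $m/(2m-2)$, whatever its memory. If both the memory and the period of the parameters are bounded, the exponent cannot be less than one. Our parameters are periodic, signed and possibly extremely large, and exact arithmetic is assumed.

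**Keywords.** Equilibrium problem; Extragradient method; Inertial method; Cyclic monotonicity; Limited memory.

## 1. Introduction

The equilibrium problem (EP) [2] asks for $x^*\in C$ such that $f(x^*,y)\ge0$ for all $y\in C$. It covers convex minimization, variational inequalities and Nash equilibria. The extragradient method [3, 4] reduces it to a sequence of strongly convex programs. Hieu, Duong and Thai [1] added inertia and relaxation:
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\quad y_n=\operatorname{prox}_{\lambda_nf(w_n,\cdot)}(w_n),\quad x_{n+1}=(1-\alpha_n)w_n+\alpha_n\operatorname{prox}_{\lambda_nf(y_n,\cdot)}(w_n).\tag{1.1}$$
They proved weak convergence and observed numerically that inertia helps. Such schemes are attractive because they store only a few iterates. This raises the question of how much acceleration a few stored iterates can provide.

Let $\kappa$ denote the condition number. In convex minimization, one inertial term reduces the complexity from order $\kappa$ to order $\sqrt\kappa$ [5]. Both test problems of [1] are equivalent to convex minimization. For general strongly monotone problems, the order $\kappa$ cannot be improved [6]. Between these cases lie the $m$-cyclically monotone problems, which need not have a potential. A linear operator has this property exactly when its numerical range lies in the sector $|\arg\zeta|\le\pi/m$ [7].

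For linear equations, optimal rates are given by polynomial approximation [8]. Memory is no obstacle there, since a polynomial can be applied one quadratic factor at a time. This device fails when there are constraints or nonlinearities. For nonlinear problems, the spectral approach of [6] is local, while the global methods of [9, 10] require a decomposition into a gradient and a remainder. The memory of fixed-coefficient methods is studied in [11], and the limits of acceleration by step sizes alone in [12].

In this paper, we allow $\ell$ inertial terms in a scheme that contains (1.1). Under conditions (A1)–(A5) below, we prove three statements.

- With $\ell=O_m(\varepsilon^{-2}\log^2(2/\varepsilon))$ and suitable periodic parameters, the error is halved every $O(\kappa^{m/(2m-2)+\varepsilon})$ iterations (Theorem 4.1). Here $\ell$ is independent of $\kappa$, the accuracy and the dimension.
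- The exponent $m/(2m-2)$ is a lower bound for linear-span methods with unlimited memory (Theorem 5.1).
- If $\ell$ and the period are both fixed, the worst-case convergence factor is at least $1-O(1/\kappa)$ (Theorem 5.2). This includes (1.1) with constant parameters.

Our hypotheses are stronger than the pseudomonotonicity and Lipschitz-type conditions of [1]. The upper bound is a complexity result in exact arithmetic, and we do not claim numerical stability.

The proof has two parts. First, we construct a procedure that turns an approximate resolvent into one with a much larger parameter. It combines proximal regularization [19], fractional difference weights [17] and exponential sums [18]. Its analysis follows the multiplier method [14, 15, 16]. We know no published source for the required multiplier inequality, so we prove it.

Nesting this procedure would ordinarily require new storage at each of about $\log\kappa$ levels. The second part shows that all levels can share the same vectors. It adapts Bennett's reversal of computations [20] and the reuse of occupied registers [21, 22] to arbitrary Lipschitz mappings.

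Section 2 collects preliminary facts. Sections 3 and 4 contain the two parts of the construction. Section 5 proves the lower bounds.

## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $f:H\times C\to\mathbb R$ satisfy $f(x,x)=0$ on $C$, and denote the solution set by $EP(f,C)$. Fix an integer $m\ge3$. We use the following conditions.

(A1) $f$ is *$m$-cyclically monotone* on $C$: $\sum_{i=1}^mf(x_i,x_{i+1})\le0$ whenever $x_i\in C$ and $x_{m+1}=x_1$.

(A2) For some $L>0$ and all $x,y\in H$, $z,z'\in C$,
$$|f(x,z)-f(x,z')-f(y,z)+f(y,z')|\le L\|x-y\|\,\|z-z'\|.$$

(A3) $f(x,\cdot)$ is convex and lower semicontinuous on $C$ for every $x\in H$.

(A4) $EP(f,C)\neq\emptyset$.

(A5) $f$ is *strongly pseudomonotone* with modulus $\gamma>0$: for $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$. We put $\kappa=L/\gamma$.

Condition (A1) implies monotonicity, as is seen by repeating points. Condition (A2) is Antipin's condition [26]. It implies the Lipschitz-type condition on $C$ with $c_1=c_2=L/2$. Both examples of [1] satisfy (A1)–(A3).

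We write
$$\nu=1-\frac2m,\qquad p=1+\nu,\qquad \psi=\frac{\nu\pi}2,\qquad \lambda=\frac1{2L},$$
so that $1/p=m/(2m-2)$. We also set
$$P(w,y)=\operatorname{prox}_{\lambda f(y,\cdot)}(w)=\arg\min_{z\in C}\Big\{\lambda f(y,z)+\tfrac12\|z-w\|^2\Big\}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $m$.

An operator $B$ is $m$-cyclically monotone if $\sum_{i=1}^m\langle a_i,x_i-x_{i+1}\rangle\ge0$ whenever $a_i\in Bx_i$ and $x_{m+1}=x_1$. Define
$$Ax=\{a: f(x,y)\ge\langle a,y-x\rangle\ \ \forall y\in C\}\quad(x\in C),$$
with $Ax=\emptyset$ outside $C$, and put $J_s=(I+sA)^{-1}$. Standard facts on monotone operators can be found in [23].

**Lemma 2.1.** *Under* (A1)–(A3),
$$\|P(w,y)-P(w',y')\|\le\|w-w'\|+\tfrac12\|y-y'\|.$$
*The operator $A$ is maximal monotone and $m$-cyclically monotone, its zero set is $EP(f,C)$, and $J_\lambda w$ is the fixed point of $P(w,\cdot)$.*

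*Proof.* Adding the optimality conditions of $z=P(w,y)$ and $z'=P(w',y')$ and using (A2) gives
$$\|z-z'\|^2\le\langle w-w',z-z'\rangle+\lambda L\|y-y'\|\,\|z-z'\|.$$
This proves the estimate. Hence $P(w,\cdot)$ has a unique fixed point $z$, whose optimality condition reads $w\in z+\lambda Az$. Cyclic monotonicity follows from (A1), and maximality from Minty's theorem. The zero set is read off from the definition. □

In particular,
$$\|x-P(x,x)\|\le\tfrac32\|x-J_\lambda x\|.\tag{2.1}$$

The next lemma is a form of Asplund's polygon argument [7].

**Lemma 2.2.** *Let $G:H\to H$ be Lipschitz and $m$-cyclically monotone. Let $X(t,y)$ be a smooth $H$-valued map on an open subset of $\mathbb R^2$, and put $V=G\circ X$. Then, almost everywhere,*
$$\langle V_t,X_t\rangle+\langle V_y,X_y\rangle+\tan\psi\,\big(\langle V_t,X_y\rangle-\langle V_y,X_t\rangle\big)\ge0.$$

*Proof.* The locally Lipschitz map $V$ is differentiable at almost every point $o$. Let $u_1,\dots,u_m$ be the vertices of a regular polygon on the unit circle, in clockwise order. Cyclic monotonicity gives
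$$\sum_i\langle V(o+hu_i)-V(o),\,X(o+hu_i)-X(o+hu_{i+1})\rangle\ge0.$$
Divide by $h^2$, let $h\to0$, and use $\sum u_iu_i^{\mathsf T}=\frac m2I$. We obtain
$$\big(1-\cos\tfrac{2\pi}m\big)\big(\langle V_t,X_t\rangle+\langle V_y,X_y\rangle\big)+\sin\tfrac{2\pi}m\,\big(\langle V_t,X_y\rangle-\langle V_y,X_t\rangle\big)\ge0.$$
It remains to note that $\cot(\pi/m)=\tan\psi$. □

We identify a sequence $u=(u_k)_{k\ge0}$ in $H$ with the series $\sum u_kz^k$. For $r>0$, put
$$\|u\|_{r,n}^2=\sum_{k=0}^ne^{2rk}\|u_k\|^2,\qquad \|u\|_r=\|u\|_{r,\infty}.$$
If $\|u\|_r<\infty$, then $\hat u(\omega)$ denotes the series at $z=e^{r-i\omega}$, with values in the complexification of $H$. By Parseval's identity, multiplication by a scalar function analytic near $\{|z|\le e^r\}$ is bounded, in each of these seminorms, by its maximum modulus on $|z|=e^r$.

## 3. Inertial Correction Method

Assume (A1)–(A3). We call $Q:H^2\to H$ an *$(s,\delta)$-corrector* if
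$$\|Q(w,y)-J_sw\|\le\delta\|y-J_sw\|\qquad\forall w,y\in H.$$
By Lemma 2.1, $P$ is a $(\lambda,1/2)$-corrector. The following auxiliary algorithm increases $s$. Fix $\mu\in(0,1]$, and put $\eta=\mu^{1/p}$ and $\beta=e^{-\eta}$.

**Algorithm 1.** [Inertial Correction Method]

**Initialization:** Take a map $Q$, points $w,y\in H$, an integer $N$ and real numbers $\sigma_i,t_i$, $1\le i\le q$. Set $x_0=y$ and $v_{i,0}=0$.

**Iterative steps:** For $n=0,\dots,N-1$, compute
$$w_n=x_n+\sum_{i=1}^q\sigma_iv_{i,n},\qquad x_{n+1}=Q\Big(\frac{w_n+\mu w}{1+\mu},\,w_n\Big),\qquad v_{i,n+1}=\beta(t_iv_{i,n}+x_{n+1}-x_n).$$

**Output:** $Q^+(w,y)=x_N$.

The weights will be chosen so that
$$\widetilde\Theta(z)=\sum_{i=1}^q\frac{\sigma_i\beta z}{1-t_i\beta z}\qquad\text{approximates}\qquad\Theta(z)=1-(1-\beta z)^\nu.$$
Put $K(z)=(1-z)(1-\beta z)^\nu$. For $r\ge0$, with $\omega_j=\omega+2\pi j$, define
$$E_r(\omega)=\sqrt{r^2+\omega^2\cos^2\psi}+i\omega\sin\psi,\qquad b_r(\omega)=\int_0^1e^{(r-i\omega)t}\,dt,$$
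$$\Lambda_r(\omega)=\sum_{j\in\mathbb Z}|b_r(\omega_j)|^2\frac{E_r(\omega_j)}{1+E_r(\omega_j)/\pi}.$$
On the right half-plane, the map $E\mapsto E/(1+E/\pi)$ is $1$-Lipschitz, is bounded by $\pi$, and has nonnegative real part. Parseval's identity on $[0,1]$ gives $\sum_j|b_0(\omega_j)|^2=1$ and $\sum_j|b_r(\omega_j)-b_0(\omega_j)|^2\lesssim r^2$ for $r\le1$. Since $|E_r-E_0|\le r$, we have
$$\operatorname{Re}\Lambda_r\ge0,\qquad|\Lambda_r|\lesssim1,\qquad|\Lambda_r-\Lambda_0|\lesssim r\qquad(0\le r\le1).\tag{3.1}$$

**Lemma 3.1.** *Let $B$ be maximal monotone and $m$-cyclically monotone, with $0\in B0$. Let $r>0$, let $a_k\in Bu_k$ for $k\ge 0$, and suppose that $\|u\|_r,\|a\|_r<\infty$. Then*
$$\int_{-\pi}^{\pi}\operatorname{Re}\langle\hat a,\Lambda_r\hat u\rangle\,d\omega\ge0.$$

*Proof.* The Yosida approximation $G=(B^{-1}+\epsilon I)^{-1}$ is Lipschitz and $m$-cyclically monotone. It satisfies $G(0)=0$ and $G(u_k+\epsilon a_k)=a_k$. Letting $\epsilon\to0$ afterwards, we may assume that $B=G$ is Lipschitz on $H$.

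Put $u(t)=e^{rt}u_{\lfloor t\rfloor}$ and $a(t)=e^{rt}a_{\lfloor t\rfloor}$, both zero for $t<0$. Let $\mathcal F$ be the Fourier transform in $t$. Define $\xi(t)$ and $U(t,y)$, $y>0$, by
$$\mathcal F\xi=\frac{\mathcal Fu}{1+E_r/\pi},\qquad \mathcal FU(\cdot,y)=e^{-\varrho y}\mathcal F\xi,\qquad \varrho=r\tan\psi+\sqrt{\omega^2+r^2/\cos^2\psi}.$$
Set $X=e^{-rt}U$, $V=G\circ X$, and
$$Y_1=e^{2rt}(X_t+\tan\psi\,X_y),\qquad Y_2=e^{2rt}(X_y-\tan\psi\,X_t).$$
The identity $\varrho^2-2r\varrho\tan\psi=\omega^2+r^2$ gives $\partial_tY_1+\partial_yY_2=0$. Thus Lemma 2.2 yields
$$\partial_t\langle V,Y_1\rangle+\partial_y\langle V,Y_2\rangle\ge0.$$

On each half-plane $y>y_0>0$, the functions $e^{rt}V$ and $e^{-rt}Y_i$ are square integrable together with their first derivatives. Integration therefore gives $-\int\langle V,Y_2\rangle(t,y_0)\,dt\ge0$.

The Fourier transform of $-\cos\psi\,e^{-rt}Y_2(\cdot,y_0)$ is $E_re^{-\varrho y_0}\mathcal F\xi$. As $y_0\to0$, it converges in $L^2$ to $E_r\mathcal F\xi=\pi\mathcal F(u-\xi)$. Using also the monotonicity of $G$, we get
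$$\int\langle a,u-\xi\rangle\,dt\ge\int\langle e^{rt}G(e^{-rt}\xi),u-\xi\rangle\,dt\ge0.$$
Finally, $\mathcal Fu=b_r\hat u$ and $\mathcal Fa=b_r\hat a$. Apply Plancherel's identity and sum over the translates of $[-\pi,\pi]$. □

**Lemma 3.2.** *There are $c_0,c_1\in(0,1/2]$, depending only on $m$, such that for $r=c_0\eta$ and $0<|\omega|\le\pi$,*
$$\Phi_r(\omega):=\operatorname{Re}\Big[K(e^{r-i\omega})\big(\overline{\Lambda_r(\omega)}+c_1\eta\big)\Big]+c_1\eta\mu\gtrsim\eta\mu.$$

*Proof.* By symmetry, let $\omega>0$. Put $h=\eta+\omega$. We first treat $r=0$. We have
$$\Lambda_0(\omega)=4\sin^2\frac\omega2\,\sum_jZ_j,\qquad Z_j=\frac1{\overline{E_0(\omega_j)}+\omega_j^2/\pi}.$$
Each $Z_j$ satisfies $|\arg Z_j|\le\psi$, and
$$\operatorname{Im}Z_j=\frac{\sin\psi\ \operatorname{sgn}\omega_j}{|\omega_j|\,\big|e^{i\psi}+|\omega_j|/\pi\big|^2}.$$
Pairing $j\ge0$ with $-j-1$ shows that $\operatorname{Im}\Lambda_0\ge0$. Moreover, $|Z_0|\asymp1/\omega$ and $|Z_j|\le\pi/\omega_j^2$. Hence
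$$0\le\arg\Lambda_0\le\psi,\qquad|\Lambda_0|\asymp\omega.\tag{3.2}$$

The sum $\sum_{j\ne0}\omega_j^{-2}=\frac1{4\sin^2(\omega/2)}-\frac1{\omega^2}$ is even and convex on $(-2\pi,2\pi)$. For $\omega\le\pi/2$, it is therefore at most $\frac12-\frac4{\pi^2}$. In this range $|Z_0|^{-1}\le3\omega/2$, so
$$\Big|\sum_{j\ne0}\frac{Z_j}{Z_0}\Big|\le\frac{2\omega}\pi\Big(\frac{3\pi^2}8-3\Big),\qquad \frac{3\pi^2}8-3<0.702<\frac1{\sqrt2}.$$
Also $\arg Z_0\ge\psi-\frac\omega\pi\sin\psi\ge\psi-\frac{\nu\omega}2$. By the convexity of $\arcsin$, there is $\varsigma<1/2$ such that
$$\arg\Lambda_0\ge\psi-(\nu/2+\varsigma)\omega\tag{3.3}$$
for $\omega\le\pi/2$. We may take $\varsigma\ge\nu/2$. Then (3.3) also holds for $\omega\ge\pi/2$, where its right side is nonpositive.

Next,
$$\arg K(e^{-i\omega})=\frac\pi2+\psi-\frac{p\omega}2-\nu\vartheta\ge0,\qquad \vartheta=\arctan\Big(\tanh\frac\eta2\,\cot\frac\omega2\Big),$$
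and $\omega+\vartheta\gtrsim\eta/h$. By (3.2) and (3.3),
$$-\psi\le\arg K-\arg\Lambda_0\le\frac\pi2-\Big(\frac12-\varsigma\Big)\omega-\nu\vartheta.$$
Since $\psi<\pi/2$, it follows that $\operatorname{Re}(K\overline{\Lambda_0})\ge c_2|K|\omega\eta/h$ for some $c_2>0$ depending only on $m$. Thus
$$\Phi_0\ge\eta|K|\,(c_2\omega/h-c_1)+c_1\eta\mu,\qquad|K|\asymp\omega h^\nu.$$

Choose $c_1$ so small that $\omega/h\le2c_1/c_2$ implies $\omega\le\eta$ and $|K|\le\mu/2$. In that case $\Phi_0\ge c_1\eta\mu/2$. Otherwise $\omega\asymp h$ and $\Phi_0\ge c_1\eta|K|$. In both cases, $\Phi_0\gtrsim\eta h^p$.

For $r\le\eta/2$ and $z=e^{r-i\omega}$, we have $|1-z|\lesssim h$ and $|1-\beta z|\asymp h$. Hence $|K(z)|\lesssim h^p$ and $|K(z)-K(e^{-i\omega})|\lesssim rh^\nu$. With (3.1) and (3.2), this gives $|\Phi_r-\Phi_0|\lesssim rh^p$. Take $c_0$ sufficiently small and use $h^p\ge\mu$. □

From now on, $r=c_0\eta$.

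**Lemma 3.3.** *Let $B$ be as in Lemma 3.1 and $\mu$-strongly monotone. There is $\Gamma\asymp\mu^{-2}$ such that, for every sequence $d$, the solution of $(Ku)_k+Bu_k\ni d_k$, $k\ge0$, satisfies*
$$\|u\|_{r,n}\le\Gamma\|d\|_{r,n}\qquad\forall n.$$

*Proof.* For $s\ge0$, consider
$$(Ku)_k+su_k+Bu_k\ni d_k.\tag{3.4}$$
Since $K(0)=1$, this determines $u_k$ uniquely from $d_0,\dots,d_k$.

Suppose first that $\|u\|_r,\|d\|_r<\infty$, and put $a=d-(K+s)u$. Lemma 3.1 and strong monotonicity give
$$\int\operatorname{Re}\langle\hat a,(\Lambda_r+c_1\eta)\hat u\rangle\ge c_1\eta\mu\int\|\hat u\|^2.$$
By (3.1) and Lemma 3.2, $\eta\mu\|u\|_r^2\lesssim\|d\|_r\|u\|_r$. Since $\eta\ge\mu$, we obtain $\|u\|_r\le\Gamma\|d\|_r$ with $\Gamma\asymp\mu^{-2}$ independent of $s$.

Call $s$ *good* if $\|d\|_r<\infty$ always implies $\|u\|_r<\infty$. For good $s$, truncating $d$ gives $\|u\|_{r,n}\le\Gamma\|d\|_{r,n}$ for all $d$ and $n$. All large $s$ are good, because
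$$(1+s)\|u_k\|\le\|d_k+((1-K)u)_k\|.$$
Suppose that $s$ is good, $s'\ge0$ and $|s-s'|\le1/(2\Gamma)$. A solution of (3.4) for $s'$ is a solution for $s$ with right side $d+(s-s')u$. Hence $\|u\|_{r,n}\le2\Gamma\|d\|_{r,n}$, and $s'$ is good. After finitely many steps we reach $s=0$. □

**Lemma 3.4.** *There are $\delta\in(0,1/2]$, integers*
$$N\lesssim\mu^{-1/p}\log(2/\mu),\qquad q\lesssim\log^2(2/\mu),$$
*and weights $\sigma_i,t_i$, all depending only on $m$ and $\mu$, with the following property. For every $s>0$, if $Q$ is an $(s,\delta)$-corrector, then $Q^+$ is a $((1+1/\mu)s,\delta)$-corrector.*

*Proof.* Let $\delta$ be a sufficiently small constant multiple of $\mu^2$. We first choose the weights. Comparing Taylor coefficients gives
$$\Theta(z)=\int_0^1\frac{\beta z}{1-t\beta z}\,d\sigma(t),\qquad d\sigma=\frac{\sin\pi\nu}\pi\,t^{-\nu}(1-t)^\nu\,dt,$$
where $\sigma$ has mass $\nu$.

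Put $\rho=\beta e^r\in[e^{-1},e^{-\eta/2}]$. Starting from $1$, partition $[0,1]$ into $O(\log(2/\mu))$ intervals $[a,b]$ with $b-a\le(1-\rho b)/2$. By Carathéodory's theorem, on each interval we can replace $\sigma$ by a positive measure with at most $k$ atoms and the same moments of orders $0,\dots,k-1$.

For $|z|\le e^r$, the expansion of the integrand about $t=b$ is geometric with ratio at most $1/2$. Hence the total error is at most $2^{2-k}/(1-\rho)$. With $k\lesssim\log(2/\mu)$, we obtain $|\widetilde\Theta-\Theta|\le\delta$ on this disc and $q\lesssim\log^2(2/\mu)$.

Now fix $w,y$, and put
$$\bar x=J_{(1+1/\mu)s}w,\qquad e_0=y-\bar x,\qquad Bu=(1+\mu)sA(\bar x+u)+\mu(\bar x+u-w).$$
The operator $B$ satisfies the assumptions of Lemma 3.3. Define
$$g_n=w_n-\bar x,\qquad u_n=(I+B)^{-1}g_n,\qquad \xi_n=x_{n+1}-\bar x.$$
Since $\bar x+u_n=J_s\big(\frac{w_n+\mu w}{1+\mu}\big)$, the corrector property gives
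$$\|\xi_n-u_n\|\le\delta\|g_n-u_n\|\le\delta\|g_n\|.\tag{3.5}$$

The increments $\Delta_n=x_{n+1}-x_n$ satisfy $\Delta=(1-z)\xi-e_0$. Therefore
$$g=z\xi+e_0+\widetilde\Theta\Delta=(1-K)\xi+(1-\Theta)e_0+(\widetilde\Theta-\Theta)\Delta.$$
It follows that
$$Ku+Bu\ni(1-K)(\xi-u)+(1-\Theta)e_0+(\widetilde\Theta-\Theta)\Delta.$$
Both $\|g\|_{r,n}$ and $\|\Delta\|_{r,n}$ are $\lesssim\|\xi\|_{r,n}+\|e_0\|$. Thus Lemma 3.3 and (3.5) imply
$$\|\xi\|_{r,n}\lesssim\mu^{-2}\big(\delta\|\xi\|_{r,n}+\|e_0\|\big),$$
with a constant independent of $\delta\le1$. By the choice of $\delta$, the first term can be absorbed. Consequently,
$$\|x_N-\bar x\|\lesssim\mu^{-2}e^{-rN}\|e_0\|.$$
This is at most $\delta\|e_0\|$ for some $N\lesssim\mu^{-1/p}\log(2/\mu)$. □

## 4. Relaxed Inertial Extragradient Method with Fixed Memory

**Algorithm 2.** [Relaxed Extragradient Method with $\ell$ Inertial Terms]

**Initialization:** Choose $x_{-\ell},\dots,x_0\in H$ and parameters $\lambda_n>0$, $\alpha_n\in[0,1]$, $\theta_{n,j},\theta'_{n,j}\in\mathbb R$.

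**Iterative steps:** For $n\ge0$, proceed as follows.

**Step 1.** Form
$$w_n=x_n+\sum_{j=1}^\ell\theta_{n,j}(x_{n+1-j}-x_{n-j}),\qquad y_n=x_n+\sum_{j=1}^\ell\theta'_{n,j}(x_{n+1-j}-x_{n-j}).$$

**Step 2.** Set
$$x_{n+1}=(1-\alpha_n)w_n+\alpha_n\operatorname{prox}_{\lambda_nf(y_n,\cdot)}(w_n).$$

**Remark 4.1.** The points $w_n$ and $y_n$ can be any affine combinations of the last $\ell+1$ iterates. If the sequences $x_n$ and $y_n$ of (1.1) are interleaved, that method with constant parameters becomes Algorithm 2 with $\ell=3$ and period $2$.

To describe our parameters, we use an *$M$-register program over a map $Q:H^2\to H$*. This is a finite list of instructions acting on $R=(R_1,\dots,R_M)\in H^M$, of two kinds:

- a *linear instruction* $R\leftarrow UR$, where $U$ is a real $M\times M$ matrix;
- a *call* $R_3\leftarrow R_3+Q(R_1,R_2)$.

The program *computes* $Q'$ if, started at $(w,y,0,\dots,0)$, it ends with $R_1=Q'(w,y)$. Algorithm 1 is such a program with $N$ calls and $M=q+5$. Three registers serve the calls, and the others hold $w$, $x_n$ and the $v_{i,n}$. We write $\|R\|=\max_i\|R_i\|$.

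The next lemma shows that one additional register suffices for any depth of nesting.

**Lemma 4.1.** *Let $\Pi_1,\dots,\Pi_d$ be $M$-register programs with $N_1,\dots,N_d$ calls, and let $\epsilon>0$. There is an $(M+1)$-register program $\Pi$ with $\prod_j(2N_j)$ calls and the following property.*

*Let $Q_0:H^2\to H$ be any $2$-Lipschitz map, and let $Q_j$ be computed by $\Pi_j$ over $Q_{j-1}$. For every $R\in H^{M+1}$, the result of $\Pi$ over $Q_0$ differs from*
$$G_d(R)=\big(R_1,\,R_2,\,R_3+Q_d(R_1,R_2),\,R_4,\dots,R_{M+1}\big)$$
*by at most $\epsilon\,(\|R\|+\|Q_0(0,0)\|)$.*

*Proof.* Write $\rho=\|Q_0(0,0)\|$. Call two maps *$\epsilon$-close* if they differ by at most $\epsilon(\|R\|+\rho)$ at every $R$.

Each linear instruction, and each call of a map $Q_j$, is Lipschitz and sends $0$ to a point of norm $O(\rho)$. The constants depend only on the matrices involved. Induction on the number of instructions therefore gives the following fact.

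(∗) If every instruction of a fixed program over $Q_j$ is replaced by an $\epsilon'$-close map, with $\epsilon'\le1$, the composition is $O(\epsilon')$-close to the original one. The constant is independent of $Q_0$ and $H$.

We argue by induction on $d$. For $d=0$, one call suffices.

Let $d\ge1$. Precede $\Pi_d$ by the instruction that sets $R_3,\dots,R_M$ to zero. The resulting program puts $Q_d(R_1,R_2)$ in the first register for every input. Replace each of its matrices $U$ by $U+tI$. For sufficiently small $t>0$, all these matrices are invertible, and by (∗) the first output is $\epsilon/2$-close to $Q_d(R_1,R_2)$. Fix such a $t$, and denote the new program by $\Sigma$.

A call can be inverted by changing the sign of $R_3$ before and after another call. Hence $\Sigma^{-1}$ is also a program over $Q_{d-1}$ with $N_d$ calls. Consider the following program on $H^{M+1}$:

1. Exchange $R_3$ and $R_{M+1}$.
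2. Run $\Sigma$ on the first $M$ registers.
3. Add $R_1$ to $R_{M+1}$.
4. Run $\Sigma^{-1}$ on the first $M$ registers.
5. Exchange $R_3$ and $R_{M+1}$.

It restores every register except the third, is $\epsilon/2$-close to $G_d$, and makes $2N_d$ calls.

Each of these calls is the map $G_{d-1}$ on $H^{M+1}$. By the induction hypothesis, it can be replaced by an $\epsilon'$-close program over $Q_0$ *on the same $M+1$ registers*. The number of calls in that program does not depend on $\epsilon'$. Since $t$ is already fixed, (∗) lets us choose $\epsilon'$ so that the whole program remains $\epsilon/2$-close to the one above. This completes the induction. □

We can now prove the main theorem.

**Theorem 4.1.** *For every $m\ge3$ and $\varepsilon\in(0,1]$, there are an integer $\ell\lesssim\varepsilon^{-2}\log^2(2/\varepsilon)$ and a constant $c(m,\varepsilon)$ such that the following hold. In both statements, Algorithm 2 has $\ell$ inertial terms, $\lambda_n=1/(2L)$, and arbitrary starting points.*

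(i) *For every $\kappa>0$, there are parameters, depending only on $m,\varepsilon,\kappa$, with period*
$$T\le c(m,\varepsilon)\,(1+\kappa)^{\frac m{2m-2}+\varepsilon}$$
*such that, for every problem satisfying* (A1)–(A5) *with $L/\gamma\le\kappa$ and solution $x^*$,*
$$\|x_{kT}-x^*\|\le2^{-k}\|x_0-x^*\|\qquad\forall k\ge0.$$

(ii) *For every $\tau\in(0,1)$, there are parameters, depending only on $m,\varepsilon,\tau$, and an index $T\le c(m,\varepsilon)\,\tau^{-\frac m{2m-2}-\varepsilon}$ such that, for every problem satisfying* (A1)–(A4),
$$\|x_T-P(x_T,x_T)\|\le\tau\operatorname{dist}(x_0,EP(f,C)).$$

*Proof.* For the integer $N$ of Lemma 3.4,
$$\frac{\log(2N)}{\log(1+1/\mu)}\le\frac1p+O\Big(\frac{\log\log(1/\mu)}{\log(1/\mu)}\Big)\qquad(\mu\to0).$$
We can therefore fix $\mu$ with $\log(1/\mu)\asymp\varepsilon^{-1}\log(2/\varepsilon)$ so that the left side is at most $a:=1/p+\varepsilon/2$. Put $M=q+5$ and $\ell=2M+3$.

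Given $\bar\kappa\ge1$ and $\tau'\in(0,1)$, let $d$ be the least integer with $(1+1/\mu)^d\ge\bar\kappa$. Put $S=\lambda(1+1/\mu)^d$. Starting from $Q_0=P$, nest the following $M$-register programs:

- $\lceil\log_2(1/\delta)\rceil$ repetitions of $y\leftarrow Q(w,y)$;
- $d$ successive levels of Algorithm 1;
- $\lceil\log_2(2/\tau')\rceil$ repetitions of $y\leftarrow Q(w,y)$.

By Lemmas 2.1 and 3.4, the last map computed is an $(S,\tau'/2)$-corrector. Lemma 4.1 with $\epsilon=\tau'/3$ gives a program $\Pi$ with
$$O_{m,\varepsilon}\big(\bar\kappa^a\log(2/\tau')\big)\tag{4.1}$$
calls.

Let $b\in H$ and $x^*\in EP(f,C)$. Translate the origin to $b$, so that $Q_0(u,v)=P(b+u,b+v)-b$. Run $\Pi$ from $R=0$, and put $b^+=b+R_3$. We have $\|b-J_sb\|\le\|b-x^*\|$ for every $s>0$. Hence (2.1) gives
$$\|b^+-J_Sb\|\le\frac{\tau'}2\|b-J_Sb\|+\frac{\tau'}3\|P(b,b)-b\|\le\tau'\|b-x^*\|.\tag{4.2}$$

We next realize $b\mapsto b^+$ by Algorithm 2. Represent $R$ by the block of consecutive iterates
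$$b+R_1,\ \dots,\ b+R_{M+1},\ b.$$
The first block consists of copies of the current iterate $b$. For a linear instruction, each point of the next block is an affine combination of the old block, so it is produced by a step with $\alpha_n=0$. For a call, first append $P(b+R_1,b+R_2)$ by a step with $\alpha_n=1$, and then form the next block in the same way. At the end, append $b^+$.

At most $2M+4=\ell+1$ consecutive iterates are used in any step. After merging adjacent linear instructions, the total number $T$ of steps is also bounded by (4.1). Repeat these parameters periodically.

(i) Take $\bar\kappa=1+6\kappa$ and $\tau'=1/4$, so that $S\gamma\ge3$. For $z=J_Sb$, the definition of $A$ and (A5) give
$$\langle b-z,x^*-z\rangle\le Sf(z,x^*)\le-S\gamma\|z-x^*\|^2.$$
Thus $\|z-x^*\|\le\|b-x^*\|/4$. By (4.2), each period halves the error.

(ii) Take $b=x_0$, $\bar\kappa=3/\tau$ and $\tau'=\tau/3$. Put $D=\operatorname{dist}(x_0,EP(f,C))$ and $z=J_Sb$. Since $(b-z)/S\in Az$,
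$$\|z-J_\lambda z\|\le\lambda D/S\le\tau D/3.$$
The map $I-J_\lambda$ is nonexpansive, so (4.2) gives $\|x_T-J_\lambda x_T\|\le2\tau D/3$. Apply (2.1), and absorb the logarithm in (4.1) into $\tau^{-\varepsilon/2}$. □

**Remark 4.2.** The inverse matrices in Lemma 4.1 can have extremely large entries. Iterates inside a period may therefore be far from the solution. Theorem 4.1 bounds the number of convex programs and stored vectors, but not the required precision.

## 5. Lower Bounds

A *linear-span method* evaluates $\operatorname{prox}_{sf(y,\cdot)}(w)$ with any $s>0$. Its points $w,y$ and its output lie in the affine hull of $x_0$ and the previous values. This includes Algorithm 2 with equal starting points, for any memory and any parameters.

We use the following known fact [7]. If a bounded linear operator $F$ has complex numerical range in $|\arg\zeta|\le\pi/m$, then it is $m$-cyclically monotone. Indeed, the discrete Fourier transform turns the cyclic sum into
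$$\sum_k\operatorname{Re}\big[(1-e^{2\pi ik/m})\langle F\hat x_k,\hat x_k\rangle\big],$$
and $|\arg(1-e^{2\pi ik/m})|\le\pi/2-\pi/m$ for $0<k<m$.

The first example adapts Nesterov's construction [5] to the shifted Grünwald matrix [25].

**Theorem 5.1.** *Let $\gamma\in(0,1]$. There is a problem on $C=H=\ell^2(\mathbb N)$ satisfying* (A1)–(A5) *with $L=5$ such that every linear-span method started at $x_0=0$ returns, after $n$ evaluations, a point $x$ with*
$$\|x-x^*\|\ge\big(1-\gamma^{\frac m{2m-2}}\big)^n\|x_0-x^*\|,\qquad \|x-P(x,x)\|\ge\frac\gamma{10}\|x-x^*\|.$$

*Proof.* Write $(1-z)^p=\sum_{j\ge0}g_jz^j$, so that $\sum|g_j|=2p\le4$. For $u=(u_i)_{i\ge1}$, with $u_0=0$, define
$$(Fu)_i=-\sum_{j\ge0}g_ju_{i-1+j}.$$
This is a compression of the convolution operator with symbol $-(1-z)^p/z$. At $z=e^{-i\omega}$, $0<\omega<2\pi$, the symbol has argument $(\omega-\pi)/m$. Hence $\|F\|\le4$, and $F$ is $m$-cyclically monotone. Put
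$$f(x,y)=\langle Fx+\gamma x-e_1,\,y-x\rangle.$$

Let $\rho\in(0,1)$ solve $(1-\rho)^p=\gamma\rho$. Then $\rho\ge1-\gamma^{1/p}$, and substitution shows that $x^*=(\rho^i)_{i\ge1}$.

The operator $F$ maps $V_n=\operatorname{span}\{e_1,\dots,e_n\}$ into $V_{n+1}$. Thus $x\in V_n$, while $\operatorname{dist}(x^*,V_n)=\rho^n\|x^*\|$. The residual estimate follows from strong monotonicity. □

Halving the error therefore requires $\Omega(\kappa^{1/p})$ evaluations. The choice $\gamma=(2n)^{-p}$ gives a relative residual of order at least $n^{-p}$. Hence both exponents of Theorem 4.1 are optimal for linear-span methods, up to $\varepsilon$.

The last theorem shows that the period must grow with $\kappa$. Like the bounds for stationary methods in [13], it rests on characteristic polynomials.

**Theorem 5.2.** *For all $m\ge3$, $\ell$ and $T$, there is a constant $c>0$ with the following property. For every $\kappa\ge1$ and every $T$-periodic choice of parameters in Algorithm 2, there are a problem on $C=H=\mathbb R^2$ satisfying* (A1)–(A5) *with $L=1$, $\gamma=1/\kappa$, and starting points such that*
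$$\limsup_{n\to\infty}\|x_n-x^*\|^{T/n}\ge1-c/\kappa.$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Take $f(x,y)=\langle\zeta x,y-x\rangle$, where $\zeta$ belongs to
$$\Omega_\gamma=\{|\arg\zeta|\le\pi/m,\ \operatorname{Re}\zeta\ge\gamma,\ |\zeta|\le1\}.$$
One period acts on the last $\ell+1$ iterates by a matrix $W(\zeta)$. Its entries are real polynomials of degree at most $T$, and $W(0)$ fixes $(1,\dots,1)$. Thus
$$\chi(s,\zeta)=\det\big((1+s)I-W(\zeta)\big)=\sum c_{ij}s^i\zeta^j$$
is monic of degree $\ell+1$ in $s$, has bounded degree in $\zeta$, and satisfies $c_{00}=0$.

Suppose that the assertion fails. Then, for arbitrarily small $\rho>0$, there are $\gamma>0$ and such a polynomial for which
$$|1+s|\le1-\gamma/\rho\quad\text{whenever }\chi(s,\zeta)=0\text{ and }\zeta\in\Omega_\gamma.\tag{5.1}$$
In particular, $\gamma\le\rho$. The roots are bounded on $\Omega_{1/2}$, so the coefficients $c_{ij}$ are bounded.

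All these conditions are semialgebraic. By the analytic curve selection lemma [24], every point in the closure of a semialgebraic set is the origin of a real-analytic arc lying in that set for small positive times. We may therefore take $\gamma,\rho,c_{ij}$ analytic in $t$, with $\gamma(0)=\rho(0)=0$, satisfying the conditions for small $t>0$.

Let $b\ge1$ and $o_{ij}\ge0$ be the orders of vanishing of $\gamma$ and $c_{ij}$, omitting coefficients that vanish identically. For $\sigma\ge0$, put
$$g(\sigma)=\min_i(o_{i0}+i\sigma),\qquad \tau(\sigma)=\max_{j\ge1,\,i}\frac{g(\sigma)-o_{ij}-i\sigma}j.$$
Some term with $j\ge1$ is present, since otherwise $s=0$ would violate (5.1). The function $\tau$ is continuous and piecewise affine, with $\tau(0)\le0$.

We claim that its slope is at most $1$ wherever $0<\tau<b$. Exclude the finitely many $\sigma$ at which distinct affine pieces meet. Then $g(\sigma)$ is attained at a single index $i_0$. Suppose that the slope is $k/l>1$ in lowest terms, so that $k\ge2$. Every pair $(i,j)$ attaining $\tau(\sigma)$ satisfies $i_0-i=jk/l$. Therefore
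$$t^{-g(\sigma)}\chi(t^\sigma s,t^{\tau(\sigma)}\xi)\longrightarrow s^{i_0}h(\xi^l/s^k)\qquad(t\to0),$$
where $h$ is a nonconstant polynomial with $h(0)\ne0$.

Let $v$ be a root of $h$. We can choose $\xi\neq0$ with $|\arg\xi|<\pi/m$ so that $s^k=\xi^l/v$ has a solution with $\operatorname{Re}s>0$. For $k\ge3$, any such $\xi$ works. For $k=2$, it suffices that $\xi^l/v$ is not a negative real number.

By Hurwitz's theorem, $\chi(\cdot,t^{\tau(\sigma)}\xi)$ has a root with positive real part for small $t$. Since $0<\tau(\sigma)<b$, the point $t^{\tau(\sigma)}\xi$ lies in $\Omega_{\gamma(t)}$. This contradicts (5.1) and proves the claim. Consequently, $\tau(\sigma)\le\sigma$ for $0\le\sigma<b$.

Now take $\sigma=b-1/2$. Since $\tau(\sigma)<b$, the polynomials $t^{-g(\sigma)}\chi(t^\sigma s,\gamma(t))$ converge to a nonzero polynomial without constant term. Thus $\chi(\cdot,\gamma(t))$ has a root of modulus $o(t^{b-1/2})$. By (5.1), however, every root has modulus at least $\gamma/\rho$, which is bounded below by a positive multiple of $t^{b-1}$. This contradiction completes the proof. □

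## 6. Conclusions

Under (A1)–(A5) and in exact arithmetic, a fixed number of inertial terms brings the complexity exponent arbitrarily close to $m/(2m-2)$, the best possible for linear-span methods. With fixed memory and a fixed period, the exponent cannot fall below one.

Several questions remain open. We do not know whether $\varepsilon$ can be removed with fixed memory, or whether one inertial term suffices. We also do not know whether a numerically stable construction exists, or whether (A2) can be weakened to the Lipschitz-type condition.
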